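\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\clip}{clip}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ibb}{\mathbb{I}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dhat}{\widehat{D}}

\title{Understanding Adaptive Slates in Random Utility Model Learning:\\ $\exp(n^{1/4+o(1)})$ Choices Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
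\maketitle

\begin{abstract}
A random utility model describes a population by a distribution over rankings of $n$ items, and a user who is offered a slate of items picks the top-ranked one.
Learning such a model means predicting the choices on every slate.
The best published bound uses $\exp(\widetilde O(\sqrt n))$ observed choices, and the slate size $\sqrt n$ behind it is optimal.
However, it has remained open whether the number of choices must be exponential in $\sqrt n$.
We show that $\exp(n^{1/4+o(1)})$ choices from adaptively selected slates suffice for every model, even for inverse-polynomial $\ell_1$ error on all slates.
In contrast, a fixed family of slates needs $2^{\Omega(\sqrt n)}$ members.
Our analysis shows that two independent sets almost always collide unless one of them admits a cheap cover, which we build by a coupon collector's argument.
The same analysis lowers the exponent in the statistical query complexity of agnostically learning disjunctions from $1/3$ to $1/4+o(1)$.
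\end{abstract}

\section{Introduction}
\label{sec:introduction}

Random utility models (RUMs) are the standard description of how people choose among alternatives~\citep{Block1960,Train2009}.
They include the multinomial logit model, its mixtures, and the nested logit and probit models.
A platform usually observes neither utilities nor rankings.
It offers a slate of items and records which item wins.
From such records, it wants to predict the choices on slates that it has never offered.

For the multinomial logit model on $n$ items, $O(n\ln n)$ choices give constant accuracy on all slates~\citep{Chierichetti2026}.
General RUMs are much less understood.
Every RUM can be approximately stored in $\widetilde O(n^2)$ bits~\citep{Chierichetti2021}, but a short description does not tell a learner which slates to offer.

\citet{Chierichetti2024} prove that slates of size $\Theta(\sqrt n)$ are necessary and sufficient to determine all choice probabilities to constant accuracy.
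Offering every slate up to this size gives a learner with $\exp(\widetilde O(\sqrt n))$ samples.
However, their lower bound restricts the size of the slates.
It leaves open whether a learner that may offer any slate can do with substantially fewer samples.

\paragraph{Contributions.}
In Section~\ref{sec:existing}, we show that no fixed family of slates improves the exponent $1/2$, whatever the slate sizes.
In Section~\ref{sec:proposed}, we give an adaptive learner with exponent $1/4+o(1)$ that makes no assumption on the RUM.
This exponent is also below the $1/3$ that \citet{Diakonikolas2025} obtain for agnostically learning disjunctions, and it improves the statistical query complexity of that problem.

\section{Learning Random Utility Models from Choices}
\label{sec:setting}

A RUM $R$ is a distribution over rankings of $[n]=\{1,\ldots,n\}$.
A slate is a non-empty set $S\subseteq[n]$.
For $i\in S$, let $R_S(i)$ be the probability that a ranking drawn from $R$ puts $i$ first within $S$.
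We assume $n\geq16$ throughout, and all implicit constants are absolute.

\begin{definition}[Learning on All Slates]
At each step, the learner selects a slate $S$ using its past observations and receives a fresh sample from $R_S$.
It $(\varepsilon,\beta)$-learns if, for every $R$, it outputs with probability at least $1-\beta$ a RUM $\widehat R$ such that
\begin{align}
\max_{S}\ \sum_{i\in S}\big|\widehat R_S(i)-R_S(i)\big|\leq\varepsilon .
\label{eq:goal}
\end{align}
\end{definition}

We count the observed choices and place no restriction on computation.

\section{Extension of the Small-slate Framework}
\label{sec:existing}

We first express choice probabilities through disjointness of sets.
We then review the existing analysis and show that its limitation extends to every fixed family of slates.
Appendix~\ref{app:notation} lists the notation.

\subsection{Disjointness Formulation for RUMs}

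\begin{definition}[Avoidance Probability]
Let $U$ be a finite set and $D$ a distribution over its subsets.
For $S,T\subseteq U$, define
\begin{align}
\chi_S(T)\coloneqq\Ibb[T\cap S=\emptyset],
\qquad
f_D(S)\coloneqq\E_{T\sim D}\chi_S(T).
\end{align}
The disjointness matrix of $U$ has entry $\chi_S(T)$ in row $T$ and column $S$.
\end{definition}

Fix an item $i$ and let $U=[n]\setminus\{i\}$.
Let $D_i$ be the distribution of the set of items ranked above $i$.
Then
\begin{align}
R_{S\cup\{i\}}(i)=f_{D_i}(S)\qquad\text{for all }S\subseteq U.
\label{eq:reduction}
\end{align}
Thus we can estimate any one value of $f_{D_i}$ by offering one slate repeatedly, and our task is to learn all of its values.

\subsection{Theoretical Analysis based on Polynomials}

The exponent $1/2$ comes from the approximate degree of conjunctions.

\begin{fact}[\citealp{Buhrman1999}]
\label{fact:and}
For $t\geq1$ and $\zeta\in(0,1/2)$, there is a multilinear polynomial $P$ of degree $O(\sqrt{t\ln(1/\zeta)})$ such that $P(x)\in[0,1]$ and $|P(x)-x_1\cdots x_t|\leq\zeta$ for all $x\in\{0,1\}^t$.
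\end{fact}

We have $\chi_S=\prod_{j\in S}\chi_{\{j\}}$ and $\chi_S\chi_{S'}=\chi_{S\cup S'}$.
Fact~\ref{fact:and} therefore gives coefficients $a_{S,Q}$ with
\begin{align}
\Big|f_D(S)-\sum_{|Q|\leq O(\sqrt{n\ln(1/\zeta)})}a_{S,Q}\,f_D(Q)\Big|\leq\zeta
\qquad\text{for every }D.
\label{eq:small-slates}
\end{align}
This is the mechanism behind the upper bound of \citet{Chierichetti2024}.

\subsection{Limitations of Eq.~\eqref{eq:small-slates}}

Eq.~\eqref{eq:small-slates} uses the same slates for every RUM.
This feature alone forces the exponent $1/2$.

\begin{proposition}[Lower Bound for Fixed Slates]
\label{prop:fixed}
Let $\Scal$ be a family of slates.
Suppose that any two RUMs with the same choice distributions on $\Scal$ differ by at most $1/3$ in every choice probability.
Then $|\Scal|\geq2^{\Omega(\sqrt n)}$.
\end{proposition}

Appendix~\ref{app:fixed} derives this from the known approximate rank of the disjointness matrix.
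A better learner must therefore let its slates vary.

\section{Proposed Upper Bound for Adaptive Slates}
\label{sec:proposed}

The obstacle above concerns approximation on every row $T$.
A learner faces only one distribution over rows.
We show that the disjointness matrix has much lower approximate rank under any one distribution, and that a learner can exploit this without knowing the distribution.

\subsection{Proposed Upper Bound}

\begin{theorem}[Sample Complexity of Learning RUMs]
\label{thm:main}
For all $\varepsilon,\beta\in(0,1/2)$, RUMs on $n$ items can be $(\varepsilon,\beta)$-learned from at most
\begin{align}
\exp\Big(n^{1/4}\,\big(\ln(n/\varepsilon)\big)^{O(\ln\ln n)}\Big)\cdot\ln(1/\beta)
\label{eq:main}
\end{align}
choices.
For $\varepsilon,\beta\geq n^{-O(1)}$, this is $\exp(n^{1/4+o(1)})$.
\end{theorem}

Appendix~\ref{app:main} gives the proof.
Its main ingredient is the following approximation.

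\begin{definition}[Approximation under a Distribution]
Let $M$ be a $0/1$ matrix indexed by pairs $(T,S)$ of subsets of $U$.
A matrix $A$ with entries in $[0,1]$ is a $\delta$-approximation of $M$ under $D$ if
$\E_{T\sim D}|A(T,S)-M(T,S)|\leq\delta$ for every $S$.
\end{definition}

\begin{theorem}[Low Rank under Every Distribution]
\label{thm:rank}
For $\delta\in(0,1/2)$, there is a positive integer
\begin{align}
r(n,\delta)\leq\exp\Big(n^{1/4}\,\big(\ln(n/\delta)\big)^{O(\ln\ln n)}\Big)
\end{align}
such that, for $|U|\leq n$ and every $D$, the disjointness matrix of $U$ has a $\delta$-approximation under $D$ of rank at most $r(n,\delta)$.
\end{theorem}

The next two subsections present the two steps behind Theorem~\ref{thm:rank}, and Appendix~\ref{app:rank} combines them.
Both steps concern a ground set $V$ of size $m$.

\subsection{Undetected Sets Almost Always Collide}

\begin{definition}[Tests and Detection]
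A test is a function $u:V\to\mathbb R$ with mean $0$ and second moment at most $1$ under the uniform distribution.
A finite family $\Ucal$ of tests detects $X\subseteq V$ if there is a distribution $\pi$ over $\Ucal$ such that
\begin{align}
\E_{u\sim\pi}u(j)>\frac1{24}\qquad\text{for all }j\in X.
\label{eq:detect}
\end{align}
\end{definition}

\begin{proposition}[Collision of Undetected Sets]
\label{prop:collision}
Let $m\geq2$, let $k\geq2$ be even, and let $D$ be a distribution over subsets of $V$.
There is a non-empty family $\Ucal$ of at most $m^{4k}$ tests such that every undetected $S\subseteq V$ satisfies
\begin{align}
\Pbb_{T\sim D}\big(T\text{ is undetected and }T\cap S=\emptyset\big)\leq2\,(9/16)^k .
\end{align}
\end{proposition}

See Appendix~\ref{app:collision} for the proof.

Proposition~\ref{prop:collision} extends the birthday paradox to sets whose elements are arbitrarily dependent.
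For example, the $m$ tests $\sqrt m\,\Ibb[\,\cdot=j]-1/\sqrt m$ detect every set of size at most $\sqrt m$, while uniformly random sets of much larger size collide.
Large sets with dependent elements may avoid each other.
The proposition says that one small family of tests accounts for almost all such cases.

\subsection{Detected Sets can be Covered Cheaply}

Let $c=10^{-4}$.
Define the set of scales $\Sigma=\{2^am^{1/8}:a=0,1,\ldots\}\cap[1,\sqrt m]$, and put $t_s=\lceil400\,s\ln^2m\rceil$.
A \emph{block of scale $s$} is a set $\{j:u(j)>s\}$ with $u\in\Ucal$.
It has at most $m/s^2$ elements by Chebyshev's inequality.

\begin{proposition}[Coverage of Detected Sets]
\label{prop:cover}
Let $m\geq24^8$, and let $\Ucal$ be a non-empty finite family of tests.
There is a non-empty family $\Wcal$ of at most $|\Ucal|^{O(m^{1/4}\ln m)}$ subsets of $V$, each of size at most $(1-c)m$, such that every detected $X$ satisfies
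\begin{align}
X\subseteq W\cup\bigcup_{s\in\Sigma}\bigcup_{l=1}^{t_s}N_{s,l}
\label{eq:cover}
\end{align}
for some $W\in\Wcal$ and some blocks $N_{s,l}$ of scale $s$.
\end{proposition}

See Appendix~\ref{app:cover} for the proof.
Moderate values of the tests determine $W$.
The remaining elements of $X$ are coupons, which we collect by drawing blocks from $\pi$.

These two propositions explain the exponent.
If neither $T$ nor $S$ is detected, we predict a collision.
Otherwise, we check disjointness recursively on each set in Eq.~\eqref{eq:cover}.
At scale $s$, there are about $s$ blocks, and Fact~\ref{fact:and} combines their answers with degree about $\sqrt s$.
Each block has log-rank about $(m/s^2)^{1/4}$ by induction.
The product $\sqrt s\,(m/s^2)^{1/4}$ equals $m^{1/4}$ at every scale.

\subsection{Few Slates can Certify a Hypothesis}

Theorem~\ref{thm:rank} does not yet give a learner, since its approximation depends on the unknown distribution and need not be observable from choices.
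We therefore apply it to the learner's own hypothesis $\Dhat$.
For an accuracy $\eta\in(0,1/2)$, put
\begin{align}
\delta=\frac{\eta}{16n^3},\qquad
q=r(n,\delta)\log_2\frac1\delta,\qquad
w=1+2n(1+2nq)^2,\qquad
\tau=\frac{\eta}{2w}.
\label{eq:parameters}
\end{align}

\begin{proposition}[Certificate for a Hypothesis]
\label{prop:certificate}
Let $|U|\leq n$.
For every distribution $\Dhat$ with full support on the subsets of $U$, there is a family $\Qcal(\Dhat)$ of at most $(q+1)^2(n+1)^3$ subsets such that, for every $D$,
\begin{align}
\max_{Q\in\Qcal(\Dhat)}|f_D(Q)-f_{\Dhat}(Q)|\leq\tau
\quad\Longrightarrow\quad
\max_{S\subseteq U}|f_D(S)-f_{\Dhat}(S)|\leq\eta .
\end{align}
\end{proposition}

See Appendix~\ref{app:certificate} for the proof.
The learner starts from the uniform $\Dhat$ and repeats two steps.

\paragraph{Step 1. Check the hypothesis}
Estimate $f_D(Q)$ within $\tau/4$ for every $Q\in\Qcal(\Dhat)$.
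If each estimate is within $3\tau/4$ of $f_{\Dhat}(Q)$, return $\Dhat$.

\paragraph{Step 2. Update the hypothesis}
Otherwise, take a set $Q$ that fails the check, and let $\kappa\in\{-1,1\}$ be the sign of its estimate minus $f_{\Dhat}(Q)$.
Multiply $\Dhat(T)$ by $\exp(\kappa\tau\chi_Q(T))$ and normalize.

\medskip
There are at most $2n/\tau^2$ updates.
Running the procedure for each $D_i$ in Eq.~\eqref{eq:reduction} yields Theorem~\ref{thm:main}.

\subsection{Relation to Agnostic Learning of Disjunctions}

A statistical query returns the expectation of a bounded function of a labeled example, up to a given tolerance.
The estimates in Step~1 are queries of this kind.

\begin{corollary}[Statistical Query Complexity of Disjunctions]
\label{cor:sq}
Let $\varepsilon\in(0,1/2)$.
There is an algorithm that, for any distribution over $\{0,1\}^n\times\{0,1\}$, finds a disjunction of literals whose error is within $\varepsilon$ of the best one.
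Its number of statistical queries and its inverse tolerance are at most $\exp(n^{1/4}(\ln(n/\varepsilon))^{O(\ln\ln n)})$.
\end{corollary}

Appendix~\ref{app:main} contains the proof.
For constant $\varepsilon$, the previous bound is $\exp(\widetilde O(n^{1/3}))$~\citep{Diakonikolas2025}.
Their bound also holds for the running time, which ours does not.

\section{Related Work}
\label{sec:related}

\subsection{Learning Choice Models}

\citet{Farias2013} predict choices using the distributions over rankings that agree with limited data.
\citet{Chierichetti2018} study the reconstruction of RUMs from slate queries and show that exact reconstruction needs exponentially many of them.
The closest work is by \citet{Chierichetti2024}, who obtain the $\exp(\widetilde O(\sqrt n))$ bound for approximate learning.
Their lower bound on the slate size is compatible with Theorem~\ref{thm:main}, because our learner may offer large slates.

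\subsection{Set Disjointness}

\citet{Babai1986} show that disjointness of two independent sets can be decided with $\widetilde O(\sqrt n)$ bits of communication.
\citet{Bottesch2015} obtain the exponent $1/4$ for quantum communication in the same setting at constant error, together with a matching lower bound.
We take from them the plan of letting one party search a short list with a quadratic saving.
However, Eq.~\eqref{eq:parameters} requires inverse-polynomial error even when $\varepsilon$ is constant.
Repetition does not reduce error over the input distribution, so we need a different analysis.
Our lists consist of blocks on which we recurse, and the error in Proposition~\ref{prop:collision} decays exponentially in $k$.
We do not use their theorem.

\subsection{Proof Techniques}

Controlling rare events through high moments of inner products follows \citet{Kelley2023} and \citet{Kelley2024}.
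Applying the minimax theorem and then sampling the tests is the method of the dense model theorem~\citep{Reingold2008,Gowers2010}.
Proposition~\ref{prop:certificate} combines maximal-volume bases~\citep{Goreinov2001,Awerbuch2008} with the squaring argument that \citet{Bazzi2009} and \citet{Razborov2009} use to sandwich DNF formulas.
The check-and-update loop is a standard use of multiplicative weights~\citep{Hardt2010,Gupta2011,Feldman2017}.

\section{Conclusion}
\label{sec:conclusion}

We showed that every RUM can be learned on all slates from $\exp(n^{1/4+o(1)})$ choices.
The exponent $1/2$ of the existing analysis is necessary for a fixed family of slates, but adaptive learners can avoid it.
The improvement comes from a low-rank approximation of disjointness that holds under every distribution and at high accuracy.

\paragraph{Limitations}
We did not prove a matching lower bound for adaptive learners, so the optimal sample complexity remains undetermined.
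Our learner stores a distribution over all subsets, and its running time is at least exponential in $n$.
Proposition~\ref{prop:fixed} does not cover randomized non-adaptive designs.
We also made no attempt to optimize the constants, which are very large.

\newpage
\appendix

\section{Notations}
\label{app:notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$n$ & Number of items\\
$R_S(i)$ & Probability that item $i$ wins slate $S$\\
$\chi_S(T)$, $f_D(S)$ & Indicator of $T\cap S=\emptyset$, and its mean under $T\sim D$\\
$V$, $m$ & Ground set in the recursion, and its size\\
$\Ucal$ & Family of tests\\
$\Sigma$, $t_s$ & Set of scales, and number of blocks at scale $s$\\
$c$ & The constant $10^{-4}$\\
$r(n,\delta)$ & Rank bound in Theorem~\ref{thm:rank}\\
$q,w,\tau$ & Parameters of the learner in Eq.~\eqref{eq:parameters}\\
\bottomrule
\end{tabular}
\end{center}

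\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:fixed}}
\label{app:fixed}

We use the following result~\citep{Razborov2003,Klivans2010}.
Every real matrix within $1/6$, entrywise, of the disjointness matrix of an $m$-element set has rank $2^{\Omega(\sqrt m)}$.

\begin{proof}
Consider real functions on rankings.
Let $E$ be the span of the constant function and the indicators that $i$ wins $S$, for $S\in\Scal$ and $i\in S$.
Then $\dim E\leq1+n|\Scal|$.

For $S\subseteq[n-1]$, let $F_S$ indicate that $n$ wins $S\cup\{n\}$.
If $F_S\notin E$, linear programming duality shows that its uniform distance from $E$ is $\sum_\sigma\xi(\sigma)F_S(\sigma)$ for some $\xi$ orthogonal to $E$ with $\sum_\sigma|\xi(\sigma)|=1$.
Since $\xi$ sums to zero, $\xi=(R-R')/2$ for two RUMs $R,R'$.
They agree on $\Scal$ by orthogonality, so the distance is at most $1/6$.

For each $T\subseteq[n-1]$, choose a ranking in which exactly the items of $T$ are above $n$.
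On this ranking, $F_S=\chi_S(T)$.
The disjointness matrix of $[n-1]$ is thus within $1/6$ of a matrix of rank at most $1+n|\Scal|$, and the claim follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:collision}}
\label{app:collision}

\begin{proof}
Inner products and norms of functions on $V^a$ refer to the uniform probability measure.
Let $H_a$ be the space of functions on $V^a$ whose average over any one coordinate vanishes, with $H_0=\mathbb R$.
For a distribution $\nu$ on $V$, put $\varphi_\nu=m\nu-1\in H_1$.
Then $\|\varphi_\nu\|^2\leq m$, and
\begin{align}
\langle\varphi_\nu,\varphi_{\nu'}\rangle&=m\sum_{j\in V}\nu(j)\nu'(j)-1,
\label{eq:inner}\\
\langle h,\varphi_\nu^{\otimes k}\rangle&=\E_{j_1,\ldots,j_k\sim\nu}h(j_1,\ldots,j_k)\qquad\text{for }h\in H_k.
\label{eq:tensor}
\end{align}
Eq.~\eqref{eq:tensor} holds because, after expanding the product, each term that uses a factor $-1$ averages $h$ over a coordinate.

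Put $\gamma=(3/4)^k$.
We say that $h\in H_k$ \emph{captures} $X$ if $\langle h,\varphi_\nu^{\otimes k}\rangle>\gamma\|h\|$ for every distribution $\nu$ supported in $X$.
The empty set is always captured.

\paragraph{Step 1. Find a small family of tensors}
Let $D'$ be the restriction of $D$ to non-empty sets, without normalization.
For each $T$ in its support, choose $x_T$ in the convex hull of $\{\varphi_\nu^{\otimes k}:\nu\text{ supported in }T\}$.
These hulls are compact, so we can make the choices minimize the norm of
\begin{align*}
h=\sum_TD'(T)\,x_T .
\end{align*}
First-order optimality gives $\langle h,x_T\rangle=\min_\nu\langle h,\varphi_\nu^{\otimes k}\rangle$, where $\nu$ is supported in $T$.
This value is at most $\gamma\|h\|$ if $h$ does not capture $T$, and it is always at most $m^{k/2}\|h\|$.
Let $\mu$ be the $D'$-mass of the sets captured by $h$.
From $\|h\|^2=\sum_TD'(T)\langle h,x_T\rangle$, we obtain
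\begin{align}
\|h\|\leq\gamma+\mu\,m^{k/2}.
\label{eq:norm-h}
\end{align}

We record $h$.
If $\mu>\gamma m^{-k/2}$, we delete the captured sets from $D'$ and repeat the construction.
This happens at most $m^{k/2}/\gamma\leq m^k$ times, so we record at most $2m^k$ tensors.
By Eq.~\eqref{eq:norm-h}, the last one satisfies $\|h\|\leq2\gamma$.

Take the last $h$ and $D'$, and let $\nu'$ be supported in $S$.
By Eq.~\eqref{eq:inner}, $\langle\varphi_\nu,\varphi_{\nu'}\rangle^k$ equals $1$ when the supports are disjoint.
It is always non-negative because $k$ is even.
Hence
\begin{align*}
\langle h,\varphi_{\nu'}^{\otimes k}\rangle\geq D'\big(\{T:T\cap S=\emptyset\}\big).
\end{align*}
If $h$ does not capture $S$, the left side is at most $\gamma\|h\|\leq2\gamma^2$ for some $\nu'$.
Moreover, $D'$ agrees with $D$ on every set that no recorded tensor captures.
Thus, if no recorded tensor captures $S$, then
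\begin{align}
\Pbb_{T\sim D}\big(\text{no recorded tensor captures }T\text{, and }T\cap S=\emptyset\big)\leq2\gamma^2 .
\label{eq:uncaptured}
\end{align}

\paragraph{Step 2. Convert a tensor into tests}
For $g\in H_a$ with $a\geq1$ and $i,j\in V$, define
\begin{align*}
g^{ij}=\tfrac12\big(g(i,\cdot)+g(j,\cdot)\big)\in H_{a-1}.
\end{align*}
Since $g(i,\cdot)$ averages to zero over $i$, independent uniform $i,j$ satisfy
\begin{align}
\E_{i,j}\|g^{ij}\|^2=\tfrac12\|g\|^2 .
\label{eq:halving}
\end{align}
Fix a recorded $h$.
Let $\mathcal G$ consist of the tensors obtained from $h$ by applying this operation between $0$ and $k-1$ times.
For non-zero $g\in\mathcal G$ and $i\in V$, define
\begin{align*}
u_{g,i}(j)=\frac{2}{\|g\|}\Big(\|g^{ij}\|-\frac1m\sum_{j'\in V}\|g^{ij'}\|\Big).
\end{align*}
The triangle inequality gives $\big|2\|g^{ij}\|-\|g(i,\cdot)\|\big|\leq\|g(j,\cdot)\|$.
The variance of $2\|g^{ij}\|$ over uniform $j$ is therefore at most $\|g\|^2$, so $u_{g,i}$ is a test.
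There are at most $m\sum_{a<k}m^{2a}\leq m^{2k}$ such tests.
Let $\Ucal$ consist of the zero test and these tests for all recorded $h$.
Then $|\Ucal|\leq2m^{3k}+1\leq m^{4k}$.

\paragraph{Step 3. Show that captured sets are detected}
Suppose that a recorded $h$ captures a non-empty $X$.
Assume that some $\nu$ supported in $X$ has $\E_{j\sim\nu}u(j)\leq1/24$ for all $u\in\Ucal$.
For every $g\in\mathcal G$ and $i\in V$, this means
\begin{align*}
\E_{j\sim\nu}\|g^{ij}\|\leq\frac1m\sum_{j\in V}\|g^{ij}\|+\frac{\|g\|}{48}.
\end{align*}
Since $g^{ij}=g^{ji}$, we may apply this inequality first to $j$ and then to $i$.
With Eq.~\eqref{eq:halving}, we get
\begin{align}
\E_{i,j\sim\nu}\|g^{ij}\|\leq\Big(\frac1{\sqrt2}+\frac1{24}\Big)\|g\|\leq\frac34\|g\| .
\label{eq:contraction}
\end{align}
Starting from $h$, apply the operation $k$ times with independent indices drawn from $\nu$.
The result is a random scalar $Z$.
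Linearity and Eq.~\eqref{eq:tensor} give $\E Z=\langle h,\varphi_\nu^{\otimes k}\rangle$, while Eq.~\eqref{eq:contraction} gives $\E|Z|\leq\gamma\|h\|$.
This contradicts the capture of $X$.

Consequently, $\min_\nu\max_{u\in\Ucal}\E_{j\sim\nu}u(j)>1/24$, where the minimum over $\nu$ supported in $X$ is attained.
The minimax theorem gives a distribution $\pi$ satisfying Eq.~\eqref{eq:detect}.
The empty set is detected trivially.
Every captured set is thus detected, and Eq.~\eqref{eq:uncaptured} proves the proposition.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cover}}
\label{app:cover}

\begin{proof}
Let $d=m^{1/8}\geq24$ and $\clip(x)=\max\{-d,\min\{d,x\}\}$.
Let $L=\lceil C_1d^2\ln m\rceil$ for a sufficiently large absolute constant $C_1$.
Define $\Wcal$ as the family of all sets
\begin{align}
W=\{j:b(j)>1/48\},\qquad\text{where }b=\frac1L\sum_{l=1}^L\clip(u_l)\text{ and }u_1,\ldots,u_L\in\Ucal .
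\label{eq:container}
\end{align}
Clearly, $|\Wcal|\leq|\Ucal|^L$.

We first bound the size of $W$.
Since $\clip(x)\leq x+x^2/(4d)$, the uniform mean of $b$ is at most $1/(4d)\leq1/96$.
Also $\|b\|\leq1$.
Let $\omega=1-|W|/m$.
The Cauchy--Schwarz inequality on $V\setminus W$ gives
\begin{align*}
\frac1{96}\geq\frac{1-\omega}{48}-\sqrt\omega\geq\frac1{48}-\frac{49}{48}\sqrt\omega .
\end{align*}
Hence $\omega\geq98^{-2}\geq c$.

Now let $\pi$ witness that $X$ is detected.
Draw $u_1,\ldots,u_L$ independently from $\pi$.
By Hoeffding's inequality and a union bound over $V$, some outcome satisfies
$|b(j)-\E_{u\sim\pi}\clip(u(j))|\leq1/96$ for all $j$.
Take the corresponding $W$ in Eq.~\eqref{eq:container}.
For $j\in X\setminus W$, we have $\E_{u\sim\pi}\clip(u(j))\leq1/32$.
Since $x\leq\clip(x)+x\,\Ibb[x>d]$, Eq.~\eqref{eq:detect} implies
\begin{align*}
\frac1{96}<\E_{u\sim\pi}\big[u(j)\,\Ibb[u(j)>d]\big]\leq\sum_{s\in\Sigma}2s\,\Pbb_{u\sim\pi}\big(u(j)>s\big).
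\end{align*}
The second inequality uses $u(j)\leq\sqrt m$, so that each value above $d$ lies in $(s,2s]$ for some $s\in\Sigma$.
As $|\Sigma|\leq\ln m$, each $j\in X\setminus W$ has a scale $s$ with
\begin{align*}
\Pbb_{u\sim\pi}\big(u(j)>s\big)\geq\frac1{192\,s\ln m}.
\end{align*}

For every scale $s$, draw $t_s$ independent tests from $\pi$ and take their blocks of scale $s$.
A given $j\in X\setminus W$ is missed with probability at most $\exp(-400\ln m/192)\leq m^{-2}$.
By a union bound, some outcome covers all of $X\setminus W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}
\label{app:rank}

\begin{proof}
Fix $\zeta=\delta/n$ and $\Lambda=\ln(n/\zeta)>2$ for the entire proof.
We say that a $0/1$ matrix has \emph{cost} $(\theta,\rho)$, with $\rho\geq0$, if it has a $\theta$-approximation of rank at most $e^\rho$ under every distribution.
All products of matrices below are entrywise.

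\paragraph{Step 1. Three rules for costs}
\begin{enumerate}
\item[(R1)] The product of matrices with costs $(\theta_1,\rho_1)$ and $(\theta_2,\rho_2)$ has cost $(\theta_1+\theta_2,\rho_1+\rho_2)$.

Indeed, multiply the approximations. The rank is at most the product of the ranks, and the errors add because the entries lie in $[0,1]$.

\item[(R2)] Let $M_1,\ldots,M_K$ have cost $(\theta,\rho)$, and let $\alpha$ map sets to $\{1,\ldots,K\}$.
Then each of $M_{\alpha(T)}(T,S)$ and $M_{\alpha(S)}(T,S)$ has cost $(\theta,\rho+\ln K)$.

For the first matrix, let $A_a$ approximate $M_a$ under $D$ conditioned on $\alpha(T)=a$, and use $\sum_a\Ibb[\alpha(T)=a]A_a(T,S)$.
For the second, let $A_a$ approximate $M_a$ under $D$, and use $\sum_a\Ibb[\alpha(S)=a]A_a(T,S)$.
Here and below, any distribution may be used when a conditioning event has probability zero.

\item[(R3)] The product of $t$ matrices with cost $(\theta,\rho)$ has cost
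$\big(t\theta+\zeta,\ O(\sqrt{t\Lambda})\,(\rho+\ln(2t))\big)$.

To see this, apply the polynomial $P$ of Fact~\ref{fact:and} entrywise to the $t$ approximations.
By multilinearity, $P$ maps $[0,1]^t$ to $[0,1]$, and its partial derivatives there lie in $[-1,1]$.
The error is therefore at most $t\theta+\zeta$.
If $P$ has degree $\Delta$, the rank is at most $\sum_{a\leq\Delta}(te^\rho)^a\leq(2te^\rho)^\Delta$.
\end{enumerate}

\paragraph{Step 2. Set up the induction}
For absolute constants $m_0\geq24^8$ and $C$ chosen below, define the non-decreasing function
\begin{align*}
\psi(x)=m_0\,x^{1/4}\,\Lambda^{C\ln\ln\max\{x,e\}}\qquad(x\geq0).
\end{align*}
We prove by induction on $m\leq n$ that the disjointness matrix of an $m$-element set $V$ has cost $(m\zeta,\psi(m))$.
This implies the theorem, since $m\zeta\leq\delta$ and $\Lambda\leq2\ln(n/\delta)$.
For $m\leq m_0$, the matrix itself has rank at most $2^m\leq e^{\psi(m)}$.

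Let $m>m_0$, and fix $D$.
For $N\subseteq V$, write $\chi^N(T,S)=\Ibb[T\cap S\cap N=\emptyset]$.
This matrix depends only on $T\cap N$ and $S\cap N$.
By induction, it has cost $(|N|\zeta,\psi(|N|))$ whenever $N\neq V$.

Apply Proposition~\ref{prop:collision} with the least even $k$ such that $2(9/16)^k\leq\zeta$.
Then $\ln|\Ucal|=O(\Lambda^2)$.
Proposition~\ref{prop:cover} assigns sets $W(X)$ and $N_{s,l}(X)$ to every detected $X$.
For an undetected $X$, assign any member of $\Wcal$ and any blocks of the right scales.
Define
\begin{align*}
M_X=\chi^{W(X)}\prod_{s\in\Sigma}\prod_{l=1}^{t_s}\chi^{N_{s,l}(X)},
\qquad
M^{\mathrm{row}}(T,S)=M_T(T,S),
\qquad
M^{\mathrm{col}}(T,S)=M_S(T,S).
\end{align*}
By Eq.~\eqref{eq:cover}, $M^{\mathrm{row}}$ equals $\chi^V$ on detected rows, and $M^{\mathrm{col}}$ equals $\chi^V$ on detected columns.

\paragraph{Step 3. Approximate the two matrices}
Apply (R2) to each factor separately, (R3) to the $t_s$ factors of each scale, and (R1) to the resulting $|\Sigma|+1$ matrices.
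We have $\ln|\Wcal|=O(m^{1/4}\Lambda^3)$ and $t_s=O(s\Lambda^2)$, and there are at most $|\Ucal|$ blocks of each scale.
Hence both $M^{\mathrm{row}}$ and $M^{\mathrm{col}}$ have cost $(\theta,\rho)$, where
\begin{align}
\theta&=(1-c)m\zeta+\sum_{s\in\Sigma}\Big(t_s\frac m{s^2}+1\Big)\zeta,
\label{eq:error}\\
\rho&=\psi\big((1-c)m\big)+O(m^{1/4}\Lambda^3)+\sum_{s\in\Sigma}O(\sqrt s\,\Lambda^2)\Big(\psi\big(m/s^2\big)+\Lambda^2\Big).
\label{eq:logrank}
\end{align}
Let $A^{\mathrm{row}}$ approximate $M^{\mathrm{row}}$ under $D$ conditioned on $T$ being detected.
Let $A^{\mathrm{col}}$ approximate $M^{\mathrm{col}}$ under $D$ conditioned on $T$ being undetected.
Put
\begin{align*}
A=\Ibb[T\text{ detected}]\,A^{\mathrm{row}}+\Ibb[T\text{ undetected}]\,\Ibb[S\text{ detected}]\,A^{\mathrm{col}} .
\end{align*}
The entries of $A$ lie in $[0,1]$, and its rank is at most $2e^\rho$.
For each $S$, Proposition~\ref{prop:collision} bounds by $\zeta$ the error from pairs in which neither set is detected.
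Thus $A$ is a $(\theta+\zeta)$-approximation of $\chi^V$ under $D$.

\paragraph{Step 4. Close the induction}
Since $\sum_{s\in\Sigma}1/s\leq2m^{-1/8}$, Eq.~\eqref{eq:error} gives
\begin{align*}
\theta+\zeta\leq\big((1-c)m+802\,m^{7/8}\ln^2m+\ln m+1\big)\zeta\leq m\zeta,
\end{align*}
provided that $m_0$ is a large enough absolute constant.

For the rank, put $\lambda=\Lambda^{-C\ln(4/3)}$.
Every scale satisfies $m/s^2\leq m^{3/4}$, and $\ln\ln m^{3/4}=\ln\ln m-\ln(4/3)\geq0$.
Therefore
\begin{align*}
\sqrt s\,\psi(m/s^2)\leq\lambda\psi(m),
\qquad
\sqrt s\leq m^{1/4}\leq\lambda\psi(m),
\qquad
\psi\big((1-c)m\big)\leq(1-c/4)\psi(m).
\end{align*}
Substituting these bounds and $|\Sigma|\leq\Lambda$ into Eq.~\eqref{eq:logrank} yields
\begin{align*}
\rho+\ln2\leq\big(1-c/4+O(\Lambda^5)\lambda\big)\psi(m).
\end{align*}
The implicit constant does not depend on $C$.
As $\Lambda>2$, a large enough absolute $C$ makes the right side at most $\psi(m)$.
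Since $D$ was arbitrary, the induction is complete.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:certificate}}
\label{app:certificate}

\begin{proof}
In this proof, norms and projections are those of $L^2(\Dhat)$.
Let $r=r(n,\delta)$.
The approximation in Theorem~\ref{thm:rank} has entrywise error at most $1$, so its squared error is at most its absolute error.
Every $\chi_S$ is therefore within distance $\sqrt\delta$ of one subspace of dimension at most $r$.

\paragraph{Step 1. Choose a basis of sets}
For a family $\Bcal$ of subsets of $U$, let $G(\Bcal)$ be the Gram determinant of $\{\chi_B:B\in\Bcal\}$, with $G(\emptyset)=1$.
Choose $\Bcal$ to maximize $G(\Bcal)/(8\delta)^{|\Bcal|}$, and write $b=|\Bcal|$.
Comparison with the empty family gives $G(\Bcal)\geq(8\delta)^b>0$.

We claim that $b\leq q$.
This is clear if $b\leq2r$.
Otherwise, the $r$ largest eigenvalues of the Gram matrix sum to at most $b$.
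The others sum to at most $b\delta$, because their sum is the least total squared distance of the vectors from a subspace of dimension at most $r$.
The AM--GM inequality gives
\begin{align*}
(8\delta)^b\leq G(\Bcal)\leq\Big(\frac br\Big)^r\Big(\frac{b\delta}{b-r}\Big)^{b-r}\leq2^b(2\delta)^{b-r}.
\end{align*}
Hence $2^b\leq(2\delta)^{-r}$, which proves the claim.

Let $p_S=\sum_{B\in\Bcal}a_B\chi_B$ be the projection of $\chi_S$ onto the span of this family.
Suppose $S\notin\Bcal$.
Adding $S$ to $\Bcal$ multiplies $G$ by $\|\chi_S-p_S\|^2$.
Replacing $B$ by $S$ multiplies $G$ by at least $a_B^2$, since orthogonal projection cannot increase volume.
Maximality thus gives
\begin{align}
\|\chi_S-p_S\|^2\leq8\delta
\qquad\text{and}\qquad
|a_B|\leq1\ \text{ for all }B\in\Bcal .
\label{eq:spanner}
\end{align}
Both bounds also hold when $S\in\Bcal$.

\paragraph{Step 2. Build pointwise bounds}
Order the elements of $U$.
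For $S=\{j_1<\cdots<j_t\}$, let $S_l=\{j_1,\ldots,j_l\}$, with $S_0=\emptyset$.
Telescoping gives
\begin{align}
\chi_S=1-\sum_{l=1}^t\big(1-\chi_{\{j_l\}}\big)\chi_{S_{l-1}} .
\label{eq:telescope}
\end{align}
Define
\begin{align*}
g_S=1-\sum_{l=1}^t\big(1-\chi_{\{j_l\}}\big)p_{S_{l-1}},
\qquad
\chi_S^+=g_S^2,
\qquad
\chi_S^-=1-\sum_{l=1}^t\big(1-\chi_{\{j_l\}}\big)\chi^+_{S_{l-1}} .
\end{align*}
Whenever $\chi_S(T)=1$, every summand in $g_S(T)$ vanishes, so $g_S(T)=1$.
It follows that $\chi_S^+-\chi_S=(g_S-\chi_S)^2\geq0$ at every $T$.
Eq.~\eqref{eq:telescope} then gives $\chi_S^-\leq\chi_S$ at every $T$.
By Eqs.~\eqref{eq:spanner} and~\eqref{eq:telescope}, $\|g_S-\chi_S\|\leq n\sqrt{8\delta}$.
Consequently,
\begin{align}
\E_{\Dhat}\big[\chi_S^+-\chi_S\big]\leq8n^2\delta\leq\frac\eta2,
\qquad
\E_{\Dhat}\big[\chi_S-\chi_S^-\big]\leq8n^3\delta=\frac\eta2 .
\label{eq:gap}
\end{align}

\paragraph{Step 3. Transfer the bounds to $D$}
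Let $\Qcal(\Dhat)$ consist of all unions of at most two members of $\Bcal$ and at most three singletons, including the empty union.
It has at most $(q+1)^2(n+1)^3$ members.
Expanding the products writes each of $\chi_S^\pm$ as a linear combination of $\{\chi_Q:Q\in\Qcal(\Dhat)\}$.
By Eq.~\eqref{eq:spanner}, the absolute values of the coefficients sum to at most $1+2n(1+2nq)^2=w$.

If $f_D$ and $f_{\Dhat}$ agree within $\tau$ on $\Qcal(\Dhat)$, the expectations of $\chi_S^\pm$ under $D$ and $\Dhat$ differ by at most $w\tau=\eta/2$.
With Eq.~\eqref{eq:gap}, we conclude that
\begin{align*}
f_{\Dhat}(S)-\eta\leq\E_D\chi_S^-\leq f_D(S)\leq\E_D\chi_S^+\leq f_{\Dhat}(S)+\eta .
\end{align*}
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:sq}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the two-step procedure of Section~\ref{sec:proposed}, and first assume that all estimates are accurate within $\tau/4$.
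The hypothesis always has full support.
If the procedure returns $\Dhat$, then $f_D$ and $f_{\Dhat}$ agree within $\tau$ on $\Qcal(\Dhat)$.
By Proposition~\ref{prop:certificate}, they agree within $\eta$ everywhere.

In an update, $\kappa(f_D(Q)-f_{\Dhat}(Q))>\tau/2$.
By Hoeffding's lemma, $\mathrm{KL}(D\,\|\,\Dhat)$ changes by
\begin{align*}
-\kappa\tau f_D(Q)+\ln\E_{\Dhat}e^{\kappa\tau\chi_Q}
\leq-\kappa\tau\big(f_D(Q)-f_{\Dhat}(Q)\big)+\frac{\tau^2}8
\leq-\frac{3\tau^2}8 .
\end{align*}
This divergence is non-negative and initially at most $n\ln2$.
Hence there are at most $2n/\tau^2$ updates.
We abort any run that exceeds this number, so the sample bound below holds on every outcome.

Run the procedure for each $D_i$ with $\eta=\varepsilon/(2n)$.
The total number of estimates is at most
\begin{align*}
J=n\,(2n/\tau^2+1)\,(q+1)^2(n+1)^3 .
\end{align*}
By Eq.~\eqref{eq:reduction}, we can estimate $f_{D_i}(Q)$ by offering $Q\cup\{i\}$ to $\lceil8\tau^{-2}\ln(2J/\beta)\rceil$ fresh users.
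Conditionally on the past, Hoeffding's inequality bounds the failure probability of each estimate by $\beta/J$.
All estimates are therefore accurate with probability at least $1-\beta$.

Output any RUM whose choice probabilities are all within $\eta$ of the values given by the returned hypotheses.
Output an arbitrary RUM if none exists or a run was aborted.
When all estimates are accurate, $R$ itself qualifies.
The output then differs from $R$ by at most $2\eta$ in each choice probability, which gives Eq.~\eqref{eq:goal}.

The number of choices is at most $\ln(1/\beta)$ times a polynomial in $r(n,\delta)$, $n$, and $1/\varepsilon$, where $\delta=\varepsilon/(32n^4)$.
Theorem~\ref{thm:rank} now gives Eq.~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sq}]
Let $U$ consist of the $2n$ literals and an extra element $\star$.
Map an example $(x,y)$ to the set $T$ of literals that $x$ satisfies, adding $\star$ if $y=1$.
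Let $D$ be the distribution of $T$.
The disjunction of a set $S$ of literals has error
\begin{align*}
f_D(S)-2f_D(S\cup\{\star\})+f_D(\{\star\}).
\end{align*}
Run the same procedure with $2n+1$ in place of $n$ and $\eta=\varepsilon/8$.
Each estimate is one statistical query of tolerance $\tau/4$.
The returned hypothesis gives the error of every disjunction within $4\eta=\varepsilon/2$.
A disjunction with the smallest estimated error is therefore within $\varepsilon$ of the best one.
The bounds on the number of queries and on $1/\tau$ follow as above.
\end{proof}

\end{document}
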